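\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Universalities of Weighted Polynomial Kernels with Arbitrary Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reproducing kernel can approximate all continuous functions vanishing at infinity, or distinguish all probability measures, only if its expansion contains enough features. For weighted polynomial kernels with an even monotone weight for which polynomials are dense, a theorem of Wang and Zhang allows finitely many powers to be missing. We determine, for every radial monotone weight on $\bR^d$ and every set of powers, whether the kernel is characteristic and whether it is $C_0$-universal. The main step is a necessary and sufficient condition in the weighted M\"untz problem on the half-line that does not need the convexity assumed in Malliavin's theorem. For each set of exponents with divergent reciprocal sum, we show that Malliavin's integral test fails for monotone weights, whether it is applied to the weight or to its convex regularization. We also show that a set of positive powers can be omitted for all the weights of Wang and Zhang exactly when its reciprocal sum converges.
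\end{abstract}

\section{Introduction}

A kernel method predicts an unknown function by a finite linear combination of the sections $K(x,\cdot)$ of a reproducing kernel, and it compares probability distributions by averaging these sections against them. The first task requires the sections to span a large space, and the second requires that averaging lose no information. Such requirements were formalized in \cite{Steinwart,MXZ,SGFSL,SFL}. We are concerned with the following two, in which $C_0(\bR^d)$ is the space of real continuous functions vanishing at infinity, with the maximum norm.

\begin{definition}
Let $K$ be a bounded reproducing kernel on $\bR^d$ whose sections belong to $C_0(\bR^d)$. It is {\em $C_0$-universal} if its sections span a dense subspace of $C_0(\bR^d)$. It is {\em characteristic} if every Borel probability measure $\mathbb P$ is determined by the function $\int K(\cdot,y)\,d\mathbb P(y)$.
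\end{definition}

By a {\it monotone weight} we mean a continuous non-increasing function $\omega:[0,\infty)\to(0,\infty)$ such that $t^n\omega(t)\to0$ as $t\to\infty$ for all $n\in\bZ_+:=\bN\cup\{0\}$. We study the weighted polynomial kernels
\begin{equation}\label{kernel}
K_\omega(x,y):=\omega(\|x\|)\,\omega(\|y\|)\sum_{n=0}^\infty\alpha_n(x^Ty)^n,\quad x,y\in\bR^d,
\end{equation}
where $\alpha_n\ge0$ and $\sup_xK_\omega(x,x)<\infty$. The set $\supp\alpha:=\{n:\alpha_n>0\}$ can be any subset of $\bZ_+$, since the coefficients may decay as fast as we please. The main theorem of Wang and Zhang \cite{WZ} deals with $d=1$ and with weights satisfying the conditions of Pollard \cite{Pollard}, which say that the functions $\omega(|x|)x^n$, $n\in\bZ_+$, span a dense subspace of $C_0(\bR)$. It states that $K_\omega$ is characteristic if $\bZ_+\setminus\supp\alpha$ is finite, and $C_0$-universal if also $\alpha_0>0$.

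Infinitely many missing powers lead to a weighted M\"untz problem. Call a set $\Lambda\subseteq[1,\infty)$ {\it separated} if its points are at least $1$ apart, and put
\begin{equation}\label{pl}
\ell(r):=2\sum_{\lambda\in\Lambda,\ \lambda\le r}\frac1\lambda,\qquad p(t):=\log\frac{\omega(0)}{\omega(e^t)}.
\end{equation}
The {\it profile} $p$ is continuous, nonnegative and non-decreasing on $\bR$, and $p(t)/t\to\infty$ as $t\to+\infty$. Fuchs \cite{Fuchs} settled the completeness of $\{t^\lambda e^{-t}\}$ on the half-line. Malliavin \cite{Malliavin} proved that, when $p$ is {\it convex}, the system $\{t^\lambda\omega(t):\lambda\in\Lambda\}$ is incomplete if and only if
\begin{equation}\label{malliavin}
\int_1^\infty\frac{p(\ell(r)-a)}{r^2}\,dr<\infty\quad\mbox{for some }a\in\bR.
\end{equation}
Later work includes that of Deng \cite{Deng} on polynomials with gaps on the whole line, of Zikkos \cite{Zikkos} on more general exponents, and of Horv\'ath \cite{Horvath}, who gave one necessary and one sufficient condition for a wider class of weights. To our knowledge, the characterizations in this literature all need convexity of $p$ or a comparable regularity hypothesis. Weights that are only monotone behave differently even when no power is missing. Koosis \cite[p.~407]{Koosis64} indicated one with a divergent logarithmic integral for which polynomials are not dense. Borichev \cite{Borichev} constructed one for which they are dense although the integral of the convex regularization converges. See \cite{AI} for a recent account and a further counterexample.

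The purpose of this paper is to solve the problem for all monotone weights and all sets of powers. The answer is expressed by the following notion.

\begin{definition}\label{thindef}
A {\em chain} is a sequence $(r_k)_{k\ge0}$ with $r_0\ge1$ and $r_k\ge2r_{k-1}$. Its {\em excess} is
$$
E_k:=\sum_{i=1}^k\Bigl(\frac{r_i}{r_{i-1}}-2\Bigr).
$$
A separated set $\Lambda$ is {\em thin} for $\omega$ if there exist a chain and $a\in\bR$ such that
\begin{equation}\label{thin}
\sum_{k=0}^\infty\frac{p\bigl(\ell(r_k)+E_k-a\bigr)}{r_k}<\infty.
\end{equation}
\end{definition}

For the chain $r_k=2^k$, this is Malliavin's condition. Other chains may skip ranges of $r$, at the price of shifting all later arguments of $p$ to the right. We prove that $\{t^\lambda\omega(t):\lambda\in\Lambda\}$ is incomplete exactly when $\Lambda$ is thin (Theorem \ref{muntz}). Consequently, in every dimension, $K_\omega$ is characteristic exactly when neither its positive even powers nor its odd powers form a thin set, and it is $C_0$-universal exactly when moreover $\alpha_0>0$ (Theorem \ref{main}).

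Section 2 reduces the kernel problem to one about measures on the line. Sections 3 and 4 prove the two halves of the criterion. Section 5 returns to kernels, gives the sharp form of the theorem of \cite{WZ}, and shows that chains cannot be dispensed with.

\section{Reduction to Borel Measures on the Line}

In this section we express both universalities through exponential moments. Write $\cB(\bR^d)$ for the finite signed Borel measures on $\bR^d$, and say that $\mu\in\cB(\bR^d)$ {\it annihilates} $K$ if $\int K(x,y)\,d\mu(y)=0$ for all $x$. We use a standard consequence of the Hahn--Banach theorem and the Jordan decomposition.

\begin{lemma}\label{dual}{\rm\cite[Theorem 2.2]{WZ}}
A kernel $K$ as in Definition 1.1 is $C_0$-universal if and only if no nonzero measure annihilates it. It is characteristic if and only if no nonzero measure of total mass zero annihilates it.
\end{lemma}

For fixed $x$, the Cauchy--Schwarz inequality and the boundedness of $K_\omega(y,y)$ show that the series for $K_\omega(x,y)$ converges uniformly in $y$. Thus $K_\omega(x,\cdot)\in C_0(\bR^d)$, and the series may be integrated term by term. Taking $x=\tau\xi$ and comparing powers of $\tau\in\bR$, we see that $\mu$ annihilates $K_\omega$ if and only if
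\begin{equation}\label{moments}
\int_{\bR^d}(\xi^Ty)^n\omega(\|y\|)\,d\mu(y)=0\quad\mbox{for all }\|\xi\|=1,\ n\in\supp\alpha.
\end{equation}
For a separated set $\Lambda$, let
$$
\cA(\Lambda):=\Bigl\{\sigma\in\cB(\bR):\int e^{p}\,d|\sigma|<\infty,\ \int e^{\lambda t}\,d\sigma(t)=0\mbox{ for all }\lambda\in\Lambda\Bigr\}.
$$
By duality, $\cA(\Lambda)=\{0\}$ if and only if the functions $e^{\lambda t-p(t)}$, $\lambda\in\Lambda$, span a dense subspace of $C_0(\bR)$. Finally, set
$$
\Lambda_e:=\supp\alpha\cap2\bN,\qquad\Lambda_o:=\supp\alpha\cap(2\bN-1).
$$
The next result combines the usual splitting by parity with the projection method of Cram\'er and Wold \cite{CW}.

\begin{proposition}\label{reduction}
The kernel $K_\omega$ is characteristic if and only if $\cA(\Lambda_e)=\cA(\Lambda_o)=\{0\}$. It is $C_0$-universal if and only if it is characteristic and $\alpha_0>0$.
\end{proposition}
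\begin{proof}
Suppose that both spaces are trivial and that $\mu$ satisfies (\ref{moments}). Fix a unit vector $\xi$, and let $\nu$ be the image of $\omega(\|y\|)d\mu(y)$ under $y\mapsto\xi^Ty$. As $\omega$ is non-increasing, $\int\omega(|\tau|)^{-1}d|\nu|(\tau)\le|\mu|(\bR^d)$. The measures $\sigma_\pm(A):=\nu(\{\pm e^t:t\in A\})$ therefore satisfy $\sigma_++\sigma_-\in\cA(\Lambda_e)$ and $\sigma_+-\sigma_-\in\cA(\Lambda_o)$. Hence $\nu$ is concentrated at $0$. Since $\xi$ is arbitrary, the Fourier transform of $\omega(\|y\|)d\mu(y)$ is constant, so $\mu$ is a point mass at the origin. It is zero if $\mu(\bR^d)=0$ or if $\alpha_0>0$. By Lemma \ref{dual}, both conditions are sufficient.

If $\alpha_0=0$, a point mass at the origin annihilates $K_\omega$, so $K_\omega$ is not $C_0$-universal. It remains to show that $K_\omega$ is not characteristic if one of the two spaces contains some $\sigma\ne0$. Let $\mu_\pm$ be the images of $e^{p}d\sigma$ under $t\mapsto(\pm e^t,0,\dots,0)$. If $\sigma\in\cA(\Lambda_o)$, then $\mu_+-\mu_-$ is nonzero, has total mass zero, and satisfies (\ref{moments}).

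Let $\sigma\in\cA(\Lambda_e)$. Since $p$ is non-decreasing, all the left translates of $\sigma$ lie in $\cA(\Lambda_e)$. They are linearly independent, because the Fourier transform of $\sigma$ is nonzero on some interval and a nontrivial exponential sum cannot vanish on an interval. Thus $\cA(\Lambda_e)$ is infinite-dimensional, and we may choose $\sigma\ne0$ in it with $\int d\sigma=\int e^pd\sigma=0$. Then $\mu_++\mu_-$ is nonzero, has total mass zero, and satisfies (\ref{moments}).
\end{proof}

\section{Exponential Sums}

The goal of this section is to show that $\cA(\Lambda)\ne\{0\}$ when $\Lambda$ is thin. Here and in the next section, $\Lambda$ is a separated set, $z=x+iy$ is a complex variable, and $C,C_0,C_1,\dots$ are positive absolute constants. In particular, they do not depend on $\Lambda$. A {\it $\Lambda$-sum} is a finite real sum $P(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda t}$, and its {\it degree} is its largest exponent. Separation gives
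\begin{equation}\label{growth}
\ell(r)\le2+2\log r,\qquad0\le\ell(r')-\ell(r)\le2+2\log\frac{r'}r\qquad(1\le r\le r').
\end{equation}

Our basic tool is the product of Fuchs \cite{Fuchs},
$$
G(z):=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda},\qquad G_\lambda(z):=\frac{G(z)}{z-\lambda}\quad(\lambda\in\Lambda).
$$
It is meromorphic, has modulus $1$ on the imaginary axis, and satisfies $G(-z)=1/G(z)$. The following estimates are due to Fuchs. We include a proof because we need them uniformly in $\Lambda$.

\begin{lemma}\label{fuchs}
There is $C_0$ such that, for $x\ge0$ and $\lambda\in\Lambda$,
\begin{description}
\item[(i)] $|G(z)|\ge e^{x(\ell(|z|)-C_0)}$ if $\dist(z,\Lambda)\ge1/4$;
\item[(ii)] $|G_\lambda(z)|\le4e^{x(\ell(|z|)+C_0)}$ and $|G_\lambda(\lambda)|\ge e^{\lambda(\ell(\lambda)-C_0)}$.
\end{description}
\end{lemma}
\begin{proof}
For $z\notin\Lambda$, put $\tau_\lambda:=2\lambda x/(\lambda^2+|z|^2)$ and write
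$$
\log\Bigl|\frac{\lambda+z}{\lambda-z}\Bigr|=\frac12\log\frac{1+\tau_\lambda}{1-\tau_\lambda}=\tau_\lambda+\eta_\lambda,\qquad\eta_\lambda\ge0.
$$
Then
$$
\log|G(z)|=x\sum_\lambda\frac{2|z|^2}{\lambda(\lambda^2+|z|^2)}-\sum_\lambda\eta_\lambda.
$$
The first sum differs from $\ell(|z|)$ by at most $3$, since $\sum_{\lambda\le|z|}2\lambda/(\lambda^2+|z|^2)\le1$ and $\sum_{\lambda>|z|}2|z|^2/\lambda^3\le3$. In particular, $|G(z)|\le e^{x(\ell(|z|)+3)}$.

If $\tau_\lambda\le1/2$ then $\eta_\lambda\le\tau_\lambda^2$, and $\sum_\lambda\tau_\lambda^2\le4x^2\sum_{j\ge1}(j^2+|z|^2)^{-1}\le2\pi x$. If $\tau_\lambda>1/2$ then $\lambda<4x$, so $\eta_\lambda\le\frac12\log(1+16x^2/|z-\lambda|^2)$. When $\dist(z,\Lambda)\ge1/4$, the $j$th point of $\Lambda$ on either side of $x$ is at distance at least $j/4$ from $z$. These terms therefore add up to at most $\sum_{j\ge1}\log(1+256x^2/j^2)\le16\pi x$. This proves (i).

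Outside the disc $|z-\lambda|\le1/4$, we have $|G_\lambda|\le4|G|$. On the disc, $\log|G_\lambda|$ is harmonic and $x\ell(|z|)=\lambda\ell(\lambda)+O(\lambda)$. The bounds just proved give $\log|G_\lambda|=\lambda\ell(\lambda)+O(\lambda)$ on its boundary, hence throughout the disc. This yields (ii).
\end{proof}

As in \cite{Fuchs,Malliavin}, we estimate coefficients by means of biorthogonal functions built from $G$. The version below involves only a finite range of scales, which will allow us to join several such ranges.

\begin{lemma}\label{coefficient}
There is $C_1$ with the following property. Let $m\ge0$, $u\in\bR$, $1\le\rho_0<\dots<\rho_m$ and $q_0,\dots,q_m\ge0$, with $\sum_{j=1}^mq_j/\rho_{j-1}\le1$. If a $\Lambda$-sum $P$ of degree at most $\rho_m$ satisfies
$$
|P(t)|\le e^{q_j}\quad\mbox{for }t\le u+\ell(\rho_j),\ \ 0\le j\le m,
$$
then its coefficients satisfy $|c_\lambda|\le\exp\bigl(q_0-\lambda(u+\ell(\lambda)-C_1)\bigr)$.
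\end{lemma}
\begin{proof}
By translation we may take $u=0$. We may also replace $\Lambda$ by $\Lambda\cap[1,\rho_m]$, so that $\ell\le\ell(\rho_m)$ everywhere. Fix $\lambda\in\Lambda$ and define, with principal branches,
$$
\Omega(z):=\prod_{j=1}^m\Bigl(1+\frac z{\rho_{j-1}}\Bigr)^{-3q_j},\quad
F(z):=\frac{G_\lambda(z)\Omega(z)e^{-C_0z}}{(1+z)^2},\quad
f(t):=\frac1{2\pi i}\int_{i\bR}F(z)e^{-zt}dz.
$$
For $x\ge0$ we have $|\Omega(z)|\le1$, and $|\Omega(z)|\le2^{-3q_j/2}\le e^{-q_j}$ if also $|z|\ge\rho_{j-1}$. For $-1/2\le x\le0$ we have $|\Omega(z)|\le e^3$ and $|G(z)|=1/|G(-z)|\le e^{C_0/2}$. Moving the contour to $x=-1/2$ thus gives $|f(t)|\le Ce^{t/2}$.

Now let $t\ge0$, and let $\rho>0$ satisfy $\ell(\rho)\le t$. Replace the segment $[-i\rho,i\rho]$ of the contour by the right half of the circle $|z|=\rho$. By Lemma \ref{fuchs}, $|F(z)e^{-zt}|\le4|\Omega(z)|/|z|^2$ on the new contour. Hence $|f(t)|\le4/\rho$, and $|f(t)|\le4e^{-q_j}/\rho$ if $\rho\ge\rho_{j-1}$. By (\ref{growth}) we may always take $\rho=e^{t/2-1}$. If $t\ge\ell(\rho_{j-1})$ we may take the larger of this number and $\rho_{j-1}$, and if $t\ge\ell(\rho_m)$ we may let $\rho\to\infty$. Therefore
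$$
|f(t)|\le Ce^{-|t|/2}\ \ (t\in\bR),\qquad|f(t)|\le Ce^{-q_j-t/2}\ \ (t\ge\ell(\rho_{j-1})),
$$
and $f(t)=0$ for $t\ge\ell(\rho_m)$.

Fourier inversion and analytic continuation give $\int f(t)e^{zt}dt=F(z)$ for $x>-1/2$. Since $F$ vanishes on $\Lambda\setminus\{\lambda\}$,
$$
|c_\lambda F(\lambda)|=\Bigl|\int P(t)f(t)\,dt\Bigr|\le Ce^{q_0}\int e^{-|t|/2}dt.
$$
Finally, $\Omega(\lambda)\ge e^{-3\lambda}$, so $|F(\lambda)|\ge e^{\lambda(\ell(\lambda)-2C_0-5)}$. As $\lambda\ge1$, the lemma follows.
\end{proof}

We record a Chebyshev-type inequality for later use. With $C_2:=C_1+3$, every $\Lambda$-sum $P$ of degree at most $b$, where $b\ge1$, satisfies
\begin{equation}\label{chebyshev}
\sup_{t\le L}|P(t)|\le e^{b(L+C_2)}\sup_{t\le0}|P(t)|,\qquad L\ge0.
\end{equation}
Indeed, suppose that $|P|\le1$ on $(-\infty,0]$ and apply the lemma with $m=0$, $\rho_0=b$, $q_0=0$ and $u=-\ell(b)$. By (\ref{growth}), $\lambda(\ell(b)-\ell(\lambda))\le2b$, so $|c_\lambda|\le e^{(C_1+2)b}$. There are at most $b\le e^b$ terms, and (\ref{chebyshev}) follows.

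\begin{proposition}\label{sufficient}
If $\Lambda$ is thin for $\omega$, then $\cA(\Lambda)\ne\{0\}$.
\end{proposition}
\begin{proof}
Take a chain and a number $a$ satisfying (\ref{thin}), and put
$$
\theta_k:=\frac{r_k}{r_{k-1}},\quad u_k:=E_k-a,\quad s_k:=u_k+\ell(r_k),\quad q_k:=p(s_k)+1,\quad\Theta:=2C_1+6.
$$
Discarding initial terms of the chain and adjusting $a$, we may assume that $\sum_{k\ge0}q_k/r_k\le1/\Theta$.

Let $P=\sum c_\lambda e^{\lambda t}$ be a $\Lambda$-sum with $|P|\le e^p$ on $\bR$, and choose $M$ such that $r_M$ exceeds its degree. Divide $\{0,\dots,M\}$ into blocks of consecutive indices by starting a new block at each $k$ with $\theta_k>\Theta$. We claim that, for every block $\{A,\dots,B\}$,
\begin{align}
|c_\lambda|&\le e^{-\lambda(s_B+1)}&&\mbox{if }\lambda>r_B,\label{high}\\
|c_\lambda|&\le\exp\bigl(q_A-\lambda(u_A+\ell(\lambda)-C_1)\bigr)&&\mbox{if }\lambda\le r_B.\label{low}
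\end{align}

First, (\ref{high}) implies (\ref{low}). Indeed, by (\ref{high}) the terms of $P$ with $\lambda>r_B$ contribute at most $\sum e^{-\lambda}<1$ on $(-\infty,s_B]$. For $A\le k\le B$, the remaining part of $P$ is thus bounded by $e^{q_k}$ on $(-\infty,s_k]$, and $s_k\ge u_A+\ell(r_k)$. Moreover,
$$
\sum_{A<k\le B}\frac{q_k}{r_{k-1}}\le\Theta\sum_{A<k\le B}\frac{q_k}{r_k}\le1.
$$
So Lemma \ref{coefficient} applies to this part of $P$ and gives (\ref{low}).

Next, if $A>0$, the two estimates imply (\ref{high}) for the preceding block, which ends at $A-1$. For $\lambda>r_B$ this holds because $s_B\ge s_{A-1}$. For $r_{A-1}<\lambda\le r_B$, we have $q_A\le r_A/2\le\theta_A\lambda/2$ and $u_A+\ell(\lambda)\ge s_{A-1}+\theta_A-2$. Hence (\ref{low}) and $\theta_A>\Theta$ give
$$
|c_\lambda|\le\exp\bigl(-\lambda(s_{A-1}+\theta_A/2-2-C_1)\bigr)\le e^{-\lambda(s_{A-1}+1)}.
$$
Since (\ref{high}) is trivial for the last block, the claim follows by backward induction.

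The estimates for the first block give $|c_\lambda|\le e^{q_0-\lambda(u_0-C_1)}$ for all $\lambda$. At the point $t_0:=u_0-C_1-q_0-2$, which does not depend on $P$, we get $|P(t_0)|\le\sum e^{-2\lambda}<1/2$. Thus every $h$ in the closed span of the functions $e^{\lambda t-p(t)}$ satisfies $|h(t_0)|\le\frac12\max|h|$. This span is therefore not all of $C_0(\bR)$.
\end{proof}

\section{Annihilating Measures}

In this section we prove the converse by extracting a chain from a nonzero measure in $\cA(\Lambda)$. If $\ell$ is bounded, the chain $r_k=2^k$ already satisfies (\ref{thin}). We therefore assume that $\ell(r)\to\infty$, and fix $\sigma\in\cA(\Lambda)$ with $\int e^pd|\sigma|=1$.

We shall test $\sigma$ against the translates of the real continuous function
$$
g(t):=\frac1{2\pi i}\int_{i\bR}\frac{e^{zt}}{(1+z)^2G(z)}\,dz,
$$
which satisfies $|g|\le1/2$.

\begin{lemma}\label{test}
The function $g$ has the following properties.
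\begin{description}
\item[(i)] If $r\ge1$, then $g$ is smooth on $(-\infty,\ell(r)-C_0-1)$, and $|g^{(m)}|\le r^m$ there for all integers $0\le m\le r$.
\item[(ii)] If $b\ge1$ and $\dist(b,\Lambda)\ge1/4$, there is a $\Lambda$-sum $g_b$ of degree at most $b$ such that $|g(t)-g_b(t)|\le e^{b(t-\ell(b)+C_0)}$ for all $t\in\bR$.
\end{description}
\end{lemma}
\begin{proof}
For $t<\ell(r)-C_0-1$, Lemma \ref{fuchs} gives $|e^{zt}/G(z)|\le e^{-x}$ when $x\ge0$ and $|y|\ge r$. We may therefore move the contour to the boundary of the half-strip $\{x\ge0,\ |y|\le r\}$ and differentiate under the integral sign. On this contour $|z|^me^{-x}\le(r+x)^me^{-x}\le r^m$, and $\int|1+z|^{-2}|dz|\le\pi+2<2\pi$. This proves (i). For (ii), move the original contour to the line $x=b$. The residues at the points $\lambda<b$ form $g_b$, and Lemma \ref{fuchs}(i) bounds the remaining integral.
\end{proof}

Define
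$$
\phi(v):=\int_\bR g(t-v)\,d\sigma(t),\quad\phi_s(v):=\int_{(-\infty,s]}g(t-v)\,d\sigma(t),\quad\Phi(u):=\sup_{v\ge u}|\phi(v)|.
$$
Monotonicity of $p$ gives
\begin{equation}\label{tail}
|\phi-\phi_s|\le e^{-p(s)}.
\end{equation}
By Fubini's theorem, $\phi$ is a nonzero multiple of the Fourier transform of the nontrivial integrable function $(1+iy)^{-2}G(iy)^{-1}\int e^{iyt}d\sigma(t)$. Hence $\phi\not\equiv0$. Every interval $[n,n+1]$ with $n\ge1$ contains a point $b$ as in Lemma \ref{test}(ii), and $\sigma$ annihilates all translates of $g_b$. Since $\int e^{bt}d|\sigma|(t)<\infty$, it follows that
\begin{equation}\label{decay}
\lim_{u\to+\infty}e^{bu}\Phi(u)=0\quad\mbox{for every }b>0.
\end{equation}

The next two lemmas limit the speed at which $\Phi$ can decrease. The first works over short distances. It follows the idea of propagation of smallness in the quasianalyticity theorems of Bang \cite{Bang} and Beurling (see \cite[Chapter VII]{KoosisBook}). The second works over long distances and will produce the large ratios in the chain. Set $D:=C_0+C_2+4$. In this section $n\ge1$ denotes a real number.

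\begin{lemma}\label{short}
If $\Phi(u)\ge e^{-n}$, $r\ge n$ and $p(u+\ell(r)-D)\ge5n$, then $\Phi\bigl(u+\frac n{800r}\bigr)\ge e^{-5n}$.
\end{lemma}
\begin{proof}
Put $s:=u+\ell(r)-D$, $m:=\lfloor n\rfloor\ge n/2$ and $h:=1/(400r)$. By Lemma \ref{test}(i), $|\phi_s^{(m)}|\le r^m$ on $[u,\infty)$. For $v\ge u$, interpolate $\phi_s$ at the $m$ nodes $v+(m+j)h$, $0\le j<m$, and evaluate at $v$. The Lagrange remainder is at most $\binom{2m-1}m(rh)^m\le100^{-m}\le10^{-n}$. The absolute values of the fundamental polynomials at $v$ add up to
$$
\sum_{j=0}^{m-1}\frac{m(m+1)\cdots(2m-1)}{(m+j)\,j!\,(m-1-j)!}\le\binom{2m-1}m2^{m-1}\le8^n.
$$
Using (\ref{tail}) at $v$ and at the nodes, and taking the supremum over $v\ge u$, we get
$$
e^{-n}\le10^{-n}+9^ne^{-5n}+8^n\Phi(u+mh).
$$
The first two terms on the right add up to less than $e^{-n}/2$. Thus $\Phi(u+mh)\ge\frac12(8e)^{-n}\ge e^{-5n}$. It remains to note that $mh\ge n/(800r)$ and that $\Phi$ is non-increasing.
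\end{proof}

\begin{lemma}\label{long}
Let $\Phi(u)\ge e^{-n}$, $s:=u+\ell(n)-D$ and $L\ge0$. If
\begin{equation}\label{line}
p(s+t)\ge2n(t+D)\quad\mbox{for }0\le t\le L,
\end{equation}
then $\Phi(u+L)\ge e^{-2n(L+D)}$.
\end{lemma}
\begin{proof}
Choose $b\in[n,2n]$ with $\dist(b,\Lambda)\ge1/4$, and let $Q(v):=\int_{(-\infty,s+L]}g_b(t-v)\,d\sigma(t)$. By (\ref{line}) and $p\ge0$, we have $bt-p(t)\le bs$ for all $t\le s+L$. Hence $\int_{(-\infty,s+L]}e^{bt}d|\sigma|(t)\le e^{bs}$. Lemma \ref{test}(ii), (\ref{tail}) and (\ref{line}) now give
$$
|\phi(v)-Q(v)|\le e^{b(s-v-\ell(b)+C_0)}+e^{-p(s+L)}\le e^{-b(v-u+C_2+4)}+e^{-b(L+C_2+4)}.
$$
Applying (\ref{chebyshev}) to the $\Lambda$-sum $t\mapsto Q(u+L-t)$, we obtain
$$
e^{-n}\le2e^{-4b}+e^{b(L+C_2)}\sup_{v\ge u+L}|Q(v)|\le4e^{-4b}+e^{b(L+C_2)}\Phi(u+L).
$$
As $4e^{-4b}\le e^{-n}/2$, we conclude that $\Phi(u+L)\ge\frac12e^{-n-2n(L+C_2)}\ge e^{-2n(L+D)}$.
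\end{proof}

One of the two lemmas can always be applied, and either one yields an upper bound for $p$ at a suitable point.

\begin{lemma}\label{step}
There is $C_3$ such that, whenever $n\ge1$ and $\Phi(u)\ge e^{-n}$, there exist $\delta>0$, $R\ge n$ and $n'\ge2n$ with
$$
\Phi(u+\delta)\ge e^{-n'},\qquad p(u+\delta+\ell(R)-D-1)\le n',
$$
$$
n'\le C_3\delta R,\qquad n'\le C_3(1+\delta)n.
$$
\end{lemma}
\begin{proof}
Put $\kappa:=2(D+1)$, $C_3:=1600\kappa$ and $s:=u+\ell(n)-D$.

Suppose first that $p(s)\ge\kappa n$. Then (\ref{line}) holds for $L=1$. By Lemma \ref{long} and (\ref{decay}), it cannot hold for all $L$. Let $L\ge1$ be the largest value for which it holds. By continuity, $p(s+L)=2n(L+D)$. We take $\delta:=L$, $R:=n$ and $n':=2n(L+D)\le\kappa Ln$, and apply Lemma \ref{long}.

Suppose now that $p(s)<\kappa n$. Since $\ell(r)\to\infty$, there is a largest $R\in\{n,2n,4n,\dots\}$ with $p(u+\ell(R)-D)<\kappa n$. As $\kappa\ge5$, Lemma \ref{short} applies with $r=2R$. We take $\delta:=n/(1600R)\le1$ and $n':=\kappa n$.
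\end{proof}

\begin{theorem}\label{muntz}
Let $\omega$ be a monotone weight and $\Lambda$ a separated set. Then $\cA(\Lambda)\ne\{0\}$ if and only if $\Lambda$ is thin for $\omega$. Equivalently, the functions $t^\lambda\omega(t)$, $\lambda\in\Lambda$, span a dense subspace of $C_0((0,\infty))$ if and only if the series (\ref{thin}) diverges for every chain and every $a\in\bR$.
\end{theorem}
\begin{proof}
By Proposition \ref{sufficient} and the remark opening this section, we only need to construct a chain from $\sigma$. As $\phi\not\equiv0$, there exist $u_0\in\bR$ and $n_0\ge1$ with $\Phi(u_0)\ge e^{-n_0}$. Iterating Lemma \ref{step}, we obtain $\delta_k>0$, $R_k\ge n_{k-1}$ and $n_k\ge2n_{k-1}$ for $k\ge1$ such that, with $w_k:=\delta_1+\dots+\delta_k$,
$$
p(u_0+w_k+\ell(R_k)-D-1)\le n_k,\qquad n_k\le C_3\delta_kR_k,\qquad n_k\le C_3(1+\delta_k)n_{k-1}.
$$
Put $T_k:=R_ke^{w_k/8}$. Then $T_k\to\infty$ and
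\begin{equation}\label{summable}
\sum_{k\ge1}\frac{n_k}{T_k}\le C_3\sum_{k\ge1}\delta_ke^{-w_k/8}\le C_3\int_0^\infty e^{-w/8}dw<\infty.
$$
If $\rho\le2(1+\delta_k)T_k$, then $\rho\le16R_ke^{w_k/4}$, because $1+\delta_k\le8e^{w_k/8}$. By (\ref{growth}), $\ell(\rho)\le\ell(R_k)+w_k/2+8$. With $a:=D+9-u_0$, we therefore have
\begin{equation}\label{bound}
p(\ell(\rho)+w_k/2-a)\le n_k\quad\mbox{for }1\le\rho\le2(1+\delta_k)T_k.
\end{equation}

We build the chain in stages $k=1,2,\dots$, starting from the single term $1$. Let $r$ be the last term constructed before stage $k$. If $r\ge T_k$, we add nothing. Otherwise we append $r':=(2+\delta_k/2)r$, and then keep doubling as long as the last term is less than $T_k$. Since $T_k\to\infty$, this produces an infinite chain.

Stage $k$ raises the excess by at most $\delta_k/2$. The terms added at this stage thus have excess at most $w_k/2$, and they do not exceed $2(1+\delta_k)T_k$. By (\ref{bound}), they contribute at most $2n_k/r'$ to (\ref{thin}). For $k\ge2$ we have $r\ge T_{k-1}$, and so
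$$
\frac{2n_k}{r'}\le\frac{2C_3(1+\delta_k)n_{k-1}}{(2+\delta_k/2)T_{k-1}}\le4C_3\frac{n_{k-1}}{T_{k-1}}.
$$
By (\ref{summable}), the series (\ref{thin}) converges.
\end{proof}

\section{Weighted Polynomial Kernels}

We now return to the kernels (\ref{kernel}). Our main result characterizes both universalities in terms of the weight and the powers that occur.

\begin{theorem}\label{main}
Let $d\ge1$, let $\omega$ be a monotone weight, and let $K_\omega$ be given by (\ref{kernel}).
\begin{description}
\item[(i)] $K_\omega$ is characteristic if and only if neither $\supp\alpha\cap2\bN$ nor $\supp\alpha\cap(2\bN-1)$ is thin for $\omega$.
\item[(ii)] $K_\omega$ is $C_0$-universal if and only if $\alpha_0>0$ and neither of these sets is thin for $\omega$.
\end{description}
\end{theorem}
\begin{proof}
Both sets are separated, so Theorem \ref{muntz} applies to them. The result follows from Proposition \ref{reduction}.
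\end{proof}

In particular, for a given $\supp\alpha$, neither property depends on $d$. Neither changes when $\omega(t)$ is replaced by $\omega(ct)^\gamma$ with $c,\gamma>0$, since this only translates $p$ and multiplies it by $\gamma$.

We next compare thinness with (\ref{malliavin}). Together with Theorem \ref{muntz}, the following lemma recovers Malliavin's theorem as the convex case.

\begin{lemma}\label{convex}
Condition (\ref{malliavin}) implies that $\Lambda$ is thin. The converse holds if $p$ is convex.
\end{lemma}
\begin{proof}
For the first statement, take $r_k=2^k$ and use the monotonicity of $p(\ell(r)-a)$. For the second, assume (\ref{thin}) and put $s_k:=\ell(r_k)+E_k-a$, $\theta_k:=r_k/r_{k-1}$ and
$$
I_k:=\int_{r_{k-1}}^{r_k}p(\ell(r)-a-2)\,r^{-2}dr.
$$
If $\theta_k\le4$, then $I_k\le p(s_k)/r_{k-1}\le4p(s_k)/r_k$. If $\theta_k>4$, then $s_k-s_{k-1}\ge\theta_k/2$. For $r_{k-1}\le r\le r_k$, the number $\ell(r)-a-2$ is at most $s_k$ and at most $s_{k-1}+2\log(r/r_{k-1})$. Convexity and monotonicity give
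$$
p(\ell(r)-a-2)\le p(s_{k-1})+\frac{4p(s_k)}{\theta_k}\log\frac r{r_{k-1}}.
$$
Thus $I_k\le p(s_{k-1})/r_{k-1}+4p(s_k)/r_k$ in both cases, and $\sum I_k<\infty$.
\end{proof}

We can now replace the finiteness assumption of \cite{WZ} by the weakest condition that works for their whole class of weights. Call a monotone weight a {\it Pollard weight} if the functions $\omega(|x|)x^n$, $n\in\bZ_+$, span a dense subspace of $C_0(\bR)$.

\begin{corollary}\label{sharp}
Let $S\subseteq\bZ_+$. The kernels (\ref{kernel}) with $\supp\alpha=S$ are characteristic for all Pollard weights if and only if
\begin{equation}\label{reciprocal}
\sum_{n\in\bN\setminus S}\frac1n<\infty.
\end{equation}
They are $C_0$-universal for all Pollard weights if and only if (\ref{reciprocal}) holds and $0\in S$.
\end{corollary}
\begin{proof}
By (\ref{moments}) and Theorem \ref{main}, applied with $d=1$ and $\supp\alpha=\bZ_+$, $\omega$ is a Pollard weight exactly when neither $2\bN$ nor $2\bN-1$ is thin. For both of these sets, $\ell(r)=\log r+O(1)$. Under (\ref{reciprocal}), the same asymptotics hold for $\Lambda_e$ and $\Lambda_o$. A bounded change in $\ell$ does not affect thinness, so (\ref{reciprocal}) is sufficient.

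If (\ref{reciprocal}) fails, then $\log r-\ell(r)\to\infty$ for one of the sets $\Lambda_e,\Lambda_o$, which we call $\Lambda$. Choose $\rho_j\ge1$ such that $\ell(r)\le\log r-j$ for $r\ge\rho_j$. Put $t_j:=j+\ell(\rho_j)$, and consider the weight with the convex profile
$$
p(t):=\sum_{j\ge1}e^{t_j}(t-t_j)_+.
$$
For $b\ge0$ we have $\int_1^\infty(\log r-b)_+r^{-2}dr=e^{-b}$. Hence $\int_1^\infty p(\log r-a)r^{-2}dr=\infty$ for every $a$, and Lemma \ref{convex} shows that this is a Pollard weight. On the other hand, $(\ell(r)-t_j)_+\le(\log r-j-t_j)_+$, so $\int_1^\infty p(\ell(r))r^{-2}dr\le\sum e^{-j}$. Thus $\Lambda$ is thin and $K_\omega$ is not characteristic. The last statement follows from Theorem \ref{main}(ii).
\end{proof}

We remark that the proof in \cite{WZ} uses a Gaussian upper bound on $\omega$ that does not follow from Pollard's conditions, as $\omega(t)=e^{-t}$ shows. Corollary \ref{sharp} does not rely on that argument, and it contains their theorem as stated.

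To end the paper, we show that the two natural integral tests fail for every set of exponents with divergent reciprocal sum. When no power is missing, these are the phenomena of Koosis \cite{Koosis64} and Borichev \cite{Borichev}, respectively.

\begin{proposition}\label{examples}
Let $\Lambda$ be a separated set with $\sum_{\lambda\in\Lambda}1/\lambda=\infty$.
\begin{description}
\item[(i)] There is a monotone weight for which $\Lambda$ is thin although (\ref{malliavin}) fails.
\item[(ii)] There is a monotone weight for which $\Lambda$ is not thin although the greatest convex minorant of $p$ satisfies (\ref{malliavin}).
\end{description}
\end{proposition}
\begin{proof}
In each case we construct a profile $p$ vanishing near $-\infty$ and take $\omega(t)=e^{-p(\log t)}$, $\omega(0)=1$.

(i) We define a chain with $r_0=1$ inductively, writing $s_k:=\ell(r_k)+E_k$. Choose $\rho_k\ge k$ with $\ell(\rho_k)\ge s_{k-1}+1+k$, and then $r_k\ge2^k\rho_k$ with $\theta_k:=r_k/r_{k-1}\ge\max\{4,s_{k-1}\}$. By (\ref{growth}), $s_{k-1}+2\le s_k\le3\theta_k$. Let $p$ be zero on $(-\infty,s_0]$, equal to $2^{-k}r_k$ on $[s_{k-1}+1,s_k]$, and linear in between. On $[s_{k-1}+1,s_k+1]$ we have $p(t)/t\ge2^{-k-2}r_{k-1}\to\infty$, so $p$ is a profile. The series (\ref{thin}) converges with $a=0$. However, for any $a$ and all $k\ge\max\{a,1\}$,
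$$
\int_{\rho_k}^\infty p(\ell(r)-a)\,r^{-2}dr\ge2^{-k}r_k/\rho_k\ge1,
$$
so (\ref{malliavin}) fails.

(ii) Start with $\rho_1=2$ and write $t_k:=\ell(\rho_k)$. Given $\rho_k$, choose $\rho_k'$ with $\ell(\rho_k')\ge t_k+k$, and then $\rho_{k+1}\ge4\rho_k$ with
$$
t_{k+1}\ge\max\{2t_k+2,\ (k^2+2)\rho_k'\}.
$$
The numbers $n_k:=2^{-k}\rho_k\ge1$ increase to infinity. Let $p$ be zero on $(-\infty,t_1]$, equal to $n_kt_{k+1}$ on $[t_k+1,t_{k+1}]$, and linear in between. Then
\begin{equation}\label{lower}
p(t)\ge n_k\max\{t,t_{k+1}\}\quad\mbox{for }t\ge t_k+1,
\end{equation}
so $p$ is a profile. Its chord over $[t_k,t_{k+1}]$ has slope at most $2n_k$. Its greatest convex minorant is therefore at most $\sum2n_k(t-t_k)_+$. By (\ref{growth}), the integral in (\ref{malliavin}) for this minorant, with $a=2$, is at most $\sum4n_k/\rho_k<\infty$.

Suppose that some chain $(r_i)$ and some $a$ satisfy (\ref{thin}). Then $s_i:=\ell(r_i)+E_i-a\to\infty$ and $p(s_i)/r_i\to0$. For large $k$, let $i=i(k)$ be the first index with $s_i\ge t_k+1$, so that
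\begin{equation}\label{before}
\ell(r_{i-1})<\ell(\rho_k)+1+a-E_{i-1}.
\end{equation}
For large $k$ this gives $r_{i-1}<\rho_k'$, while $r_i\ge p(s_i)\ge t_{k+1}$ by (\ref{lower}). Hence $E_{i(k)}\ge k^2$. There are infinitely many $k$ with $i(k)>i(k-1)$, and for large such $k$ we get $E_{i-1}\ge(k-1)^2$. Then (\ref{before}) and (\ref{growth}) force $r_{i-1}\le2^{-k}\rho_k=n_k$. By (\ref{lower}),
$$
r_i\le(E_i+2)r_{i-1}\le(s_i+a+2)n_k\le2p(s_i)
$$
for infinitely many $i$. This contradicts $p(s_i)/r_i\to0$.
\end{proof}

If $\Lambda\subseteq2\bN$ and $\supp\alpha=\{0\}\cup\Lambda\cup(\Lambda+1)$, the functions $\ell$ of the two parity classes differ by a bounded amount. By Theorem \ref{main}, the weight in (i) then gives a kernel that is not characteristic, and the weight in (ii) gives one that is $C_0$-universal. In each case the corresponding integral test predicts the opposite.

\end{document}
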